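# On the Number of Median Hyperplanes Needed to Approximate the Yolk Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The yolk of an electorate in $\mathbb R^k$ is a smallest ball meeting every median hyperplane. Hu and Bailey showed that some $k+1$ median hyperplanes determine its radius. We ask how much of the radius can be detected by a number of hyperplanes that does not grow with $k$. For Euclidean distance and any finite electorate, the yolk radius is at most $3+2\sqrt2$ times the radius of the smallest ball meeting three suitably chosen median hyperplanes. In $\mathbb R^3$ the best factor is exactly $5/3$. For a factor of $1+\epsilon$ in all dimensions, $(2+o(1))/\epsilon^2$ hyperplanes are sufficient and, in the worst case, necessary. As a consequence, for an odd number of voters in any dimension, the LP yolks of the planar projections of the electorate determine the yolk radius up to an absolute constant.

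## 1 Introduction

The spatial model of voting (Enelow and Hinich, 1984) treats policies as points of $\mathbb R^k$, with one coordinate for each issue. Every voter has an ideal point and ranks policies by their distance from it. With a single issue, no majority can overturn the median ideal point (Black, 1948). With two or more issues, an unbeaten policy is exceptional (Plott, 1967).

The *yolk* (Ferejohn et al., 1984; McKelvey, 1986) is a standard replacement for the missing equilibrium. It is a smallest ball meeting every median hyperplane, and its radius measures how unstable majority rule is. For example, McKelvey bounds the uncovered set in terms of this radius. Tovey (1992) computes the yolk in polynomial time in fixed dimension. Faster algorithms are given by Chan et al. (2022) and, for several planar variants, by Gudmundsson and Wong (2019).

A recurring problem is to decide which of the infinitely many median hyperplanes matter. McKelvey's linear program keeps only the *limiting* ones, which pass through $k$ ideal points, and its solution is called the *LP yolk*. Stone and Tovey (1992) showed that the LP yolk can be smaller than the yolk. McKelvey and Tovey (2010) showed that the two converge to each other for large random planar electorates.

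Hu and Bailey (2024) studied the worst case. For an odd number of voters in the plane, three well-chosen limiting lines force half of the yolk radius. For $k\ge3$, all limiting hyperplanes together can force an arbitrarily small fraction of it. They also showed that some $k+1$ median hyperplanes, not necessarily limiting, always force the full radius.

These results suggest a question that, to our knowledge, has not been considered. *If the hyperplanes need not be limiting, do three of them force a constant fraction of the yolk radius in every dimension, and how many are needed to force nearly all of it?* The question also bears on the common practice of modelling committees in two dimensions. We show that three hyperplanes detect exactly as much of the yolk radius as the best planar projection of the electorate does.

Two other lines of work are close to ours. The first concerns core-sets for the smallest ball enclosing a point set (Bădoiu and Clarkson, 2008). Brandenberg and König (2013) show that $\lceil 1/(2\epsilon+\epsilon^2)\rceil+1$ points determine the radius of that ball within a factor $1+\epsilon$, and that this number is optimal. The second concerns approximately additive functions. Kalton (1978) proved that such functions on Euclidean space are close to linear, with a constant independent of the dimension; see also Brudnyi and Kalton (2000). Given our Lemma 2, his theorem implies that some dimension-free constant exists for three hyperplanes. We give a direct proof with an explicit constant and go on to sharp bounds.

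### 1.1 Our Contributions

Let $r$ be the Euclidean yolk radius, and let $r_d$ be the largest radius forced by $d+1$ median hyperplanes. For every finite electorate in every dimension and every $d\ge2$, we prove
$$r\le\Big(1+\frac{2}{\sqrt d-1}\Big)r_d .$$
The numerator $2$ cannot be replaced by anything below $\sqrt2$, and $\sqrt2$ is the correct value as $d\to\infty$. Hence a factor of $1+\epsilon$ takes $(2+o(1))/\epsilon^2$ hyperplanes in the worst case, quadratically more than for enclosing balls. In $\mathbb R^3$ we prove the tight bound $r\le\frac53r_2$.

Our worst-case examples are large electorates in general position, of either parity. They come from a lemma of independent interest: every continuous odd function on the sphere is approximately the directional median of an electorate.

For an odd number of voters we draw two consequences. The yolk radius is at most $6+4\sqrt2$ times the supremum of the LP yolk radii of planar projections. Also, if some majority cycle survives all displacements of the voters by $\delta$, then a cycle on three alternatives survives all displacements by $\delta/(3+2\sqrt2)$.

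Finally, three hyperplanes give a dimension-free factor for the $\ell_p$ yolk when $1\le p<\infty$, whereas no bounded number of hyperplanes does when $p=\infty$.

## 2 Notation

An *electorate* is a finite nonempty set $I\subset\mathbb R^k$ of ideal points, and $n=|I|$. If projection makes ideal points coincide, we count them with multiplicity. Outside Section 6, $\|\cdot\|$ is the Euclidean norm. We write $\mathbf B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$, and $\mathbf H(a,b)=\{x:a\cdot x=b\}$ for a unit vector $a$.

**Definition 1.** A hyperplane is *median* if each of its closed halfspaces contains at least $n/2$ ideal points. A median hyperplane containing at least $k$ ideal points is *limiting*.

**Definition 2.** The radius *forced* by a family of hyperplanes is the radius of a smallest ball meeting all of them. The *yolk radius* $r(I)$ is the radius forced by all median hyperplanes. The *LP yolk radius* $r_{\rm LP}(I)$ is the radius forced by the limiting ones.

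**Definition 3.** For $d\ge1$, $r_d(I)$ is the supremum of the radii forced by families of at most $d+1$ median hyperplanes.

These numbers are analogous to the core-radii of Brandenberg and König (2013). Clearly $r_1\le r_2\le\dots\le r$.

**Definition 4.** The *median function* $m(v)$, for $v\in\mathbb R^k$, is the $\lceil n/2\rceil$-th largest of the numbers $v\cdot\pi$ with $\pi\in I$.

The function $m$ is continuous and positively homogeneous. The hyperplane $\mathbf H(a,b)$ is median exactly when $-m(-a)\le b\le m(a)$, so the median hyperplanes form a compact family. Moreover,
$$m(v)+m(-v)\ge0,\tag{1}$$
with equality when $n$ is odd. The ball $\mathbf B(c,\rho)$ meets every median hyperplane exactly when
$$m(v)-c\cdot v\le\rho\|v\|\quad\text{for all }v.\tag{2}$$

**Definition 5.** A *polygon* is a finite list of vectors, called its *sides*, whose sum is zero. Sides may be zero. The *perimeter* is the sum of their norms.

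The next lemma is one direction of the hemisphere characterization in Hu and Bailey (2024), who credit that direction to earlier work of Bailey. We include the short proof.

**Lemma 1.** *Let $\mathbf B(c,\rho)$, with $\rho>0$, be a smallest ball meeting a compact family of hyperplanes. Let $T$ be the set of unit vectors $a$ for which $\mathbf H(a,a\cdot c+\rho)$ is in the family. Then $0\in\operatorname{conv}T$.*

*Proof.* The radius needed at a center $x$ is the maximum of $b-a\cdot x$ over the pairs $(a,b)$ that represent the family, with both orientations included. Suppose $0\notin\operatorname{conv}T$. Since $T$ is compact, some $z$ satisfies $a\cdot z>0$ for all $a\in T$. The pairs with $a\cdot z\le0$ then form a compact set on which $b-a\cdot c<\rho$. So for small $\theta>0$, every pair satisfies $b-a\cdot(c+\theta z)<\rho$. This contradicts minimality. ∎

**Lemma 2.** *For $d\ge1$, $r_d(I)$ is the maximum of $\sum_{i=0}^d m(v_i)$ over polygons $v_0,\dots,v_d$ of perimeter $1$. The supremum in Definition 3 is attained, and $r_d=r$ for $d\ge k$.*

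*Proof.* Call the maximum $\mu_d$. It exists by compactness, and $\mu_d\ge0$ by (1).

Take a maximizing polygon. The hyperplanes $\{x:v_i\cdot x=m(v_i)\}$ with $v_i\ne0$ are median. Any ball $\mathbf B(c,\rho)$ meeting them satisfies $m(v_i)-c\cdot v_i\le\rho\|v_i\|$ for each $i$. Summing shows that these hyperplanes force a radius of at least $\mu_d$.

Conversely, let $\mathbf B(c,\rho)$, with $\rho>0$, be a smallest ball meeting a family of at most $d+1$ median hyperplanes. The set $T$ of Lemma 1 has at most $d+1$ elements. Write $0=\sum\lambda_ia_i$ as a convex combination of them. The vectors $v_i=\lambda_ia_i$ form a polygon of perimeter $1$, and
$$m(v_i)\ge c\cdot v_i+\rho\|v_i\|\quad\text{for each }i.\tag{3}$$
Summing gives $\mu_d\ge\rho$. Hence $r_d=\mu_d$, and the supremum is attained.

If $r>0$, the same argument applied to all median hyperplanes, together with Carathéodory's theorem, gives $\mu_k\ge r$. If $r=0$, this inequality is trivial. ∎

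The identity $r_k=r$ is the theorem of Hu and Bailey on $k+1$ hyperplanes.

## 3 Few Median Hyperplanes Versus the Yolk: The Worst Case

In this section we construct electorates for which $r/r_d$ is large. Section 5 shows that the first construction is optimal in $\mathbb R^3$, and that the second is asymptotically optimal as $d\to\infty$.

Two simple observations explain the form of our question. First, two hyperplanes are too few: for odd $n$, Lemma 2 and (1) give $r_1=0$. Second, we cannot insist on limiting hyperplanes. If $I$ is the vertex set of a simplex in $\mathbb R^k$, the limiting median hyperplanes are the $k+1$ facet hyperplanes. Together they force a positive radius, but any $k$ of them share a vertex.

Call $f:\mathbb R^k\to\mathbb R$ a *test function* if it is continuous and $f(tv)=tf(v)$ for all real $t$. Equivalently, $f$ is the homogeneous extension of a continuous odd function on the unit sphere. The following lemma, proved in the appendix, lets us construct functions in place of electorates.

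**Lemma 3.** *Let $f$ be a test function and let $\epsilon>0$. For every sufficiently large $n$, some electorate of $n$ points in general position satisfies $|m(v)-f(v)|\le\epsilon\|v\|$ for all $v$.*

For $C>0$, call a test function a *$(d,C)$-witness* if

- $\sum f(v_i)\le\sum\|v_i\|$ for every polygon with $d+1$ sides, and
- $\sum f(w_i)>C\sum\|w_i\|$ for some polygon, with any number of sides.

Given a witness, let $C'=\sum f(w_i)/\sum\|w_i\|>C$. By Lemma 2, the electorates of Lemma 3 satisfy $r_d\le1+\epsilon$ and $r\ge C'-\epsilon$. For small $\epsilon$ they therefore satisfy $r>Cr_d$.

**Theorem 4.** *Let $0<C<5/3$. For every sufficiently large $n$, some electorate of $n$ points in general position in $\mathbb R^3$ satisfies $r>Cr_2$.*

*Proof.* Write $z(v)$ for the third coordinate of $v$. Let $\omega_1,\omega_2,\omega_3$ be unit vectors at mutual angles $2\pi/3$ in the plane $z=0$. For small $\eta>0$, put
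$$u_i=\cos\eta\,\omega_i+\sin\eta\,e_3,\qquad\sigma=\tfrac12\sin\eta .$$
Then $u_i\cdot u_j>-\frac12$ and $z(u_i)>\sigma$. So $\{u_1,u_2,u_3\}$ has an open neighborhood $U$ in the unit sphere such that
$$a\cdot a'\ge-\tfrac12\quad\text{and}\quad z(a)\ge\sigma\qquad\text{for all }a,a'\in U .$$

Choose a continuous function $\beta$ from the sphere to $[0,1]$ that vanishes outside $U$ and equals $1$ at each $u_i$. Define a test function by setting, for unit vectors $a$,
$$f(a)=\tfrac13\max\{-1,\min\{1,z(a)/\sigma\}\}+\tfrac43\big(\beta(a)-\beta(-a)\big).$$
On the sphere, $|f|\le\frac53$ and $f(u_i)=\frac53$. Also $f\le\frac13$ outside $U$, and $f\le-\frac13$ where $z\le-\sigma$.

Let $v_0,v_1,v_2$ be a polygon of perimeter $P$. Call a side *special* if it is nonzero and its direction lies in $U$. Special sides have a positive third coordinate, so at most two sides are special.

*Case 1: at most one side is special.* Every side has length at most $P/2$. Hence
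$$\sum f(v_i)\le\tfrac13P+\tfrac43\cdot\tfrac P2=P .$$

*Case 2: two sides, say $v_0$ and $v_1$, are special.* Put $s=\|v_0\|+\|v_1\|$. Then $z(v_2)\le-\sigma s\le-\sigma\|v_2\|$, so $f(v_2)\le-\frac13\|v_2\|$. Moreover,
$$\|v_2\|^2\ge\|v_0\|^2+\|v_1\|^2-\|v_0\|\|v_1\|\ge s^2/4 .$$
Hence $\sum f(v_i)\le\frac53s-\frac13\|v_2\|\le s+\|v_2\|=P$.

Finally, the polygon $u_1,u_2,u_3,-3\sin\eta\,e_3$ has perimeter $3+3\sin\eta$. The values of $f$ on its sides sum to at least $5-5\sin\eta$. Thus $f$ is a $(2,C)$-witness for small $\eta$. ∎

In high dimensions we use a different function, built from the positive and negative parts of a vector.

**Theorem 5.** *Let $d\ge2$ and $0<C<1+\frac{\sqrt2}{\sqrt d-1}$. If $k$ is sufficiently large, then for every sufficiently large $n$, some electorate of $n$ points in general position in $\mathbb R^k$ satisfies $r>Cr_d$.*

*Proof.* Write $v=v^+-v^-$ for the coordinatewise decomposition into positive and negative parts. We first claim that every polygon $v_0,\dots,v_d$ satisfies
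$$\sum_i\|v_i^+\|\le\sqrt d\,\sum_i\|v_i^-\|.\tag{4}$$

Let $s=\sum_iv_i^+=\sum_iv_i^-$. Define vectors $w_{ij}=v_i^+v_j^-/s$ coordinatewise, with $0/0=0$. They are nonnegative, and
$$\sum_jw_{ij}=v_i^+,\qquad\sum_iw_{ij}=v_j^-,\qquad w_{jj}=0 .$$
Therefore
$$\sum_i\|v_i^+\|\le\sum_j\sum_{i\ne j}\|w_{ij}\|\le\sqrt d\sum_j\Big(\sum_{i}\|w_{ij}\|^2\Big)^{1/2}\le\sqrt d\sum_j\|v_j^-\| .$$
The last step holds because nonnegative vectors have nonnegative inner products. This proves (4).

Now put $\lambda=\sqrt2/(\sqrt d-1)$ and
$$h(v)=\|v\|+\lambda\big(\|v^+\|-\sqrt d\,\|v^-\|\big).$$
By (4), $\sum h(v_i)\le\sum\|v_i\|$ for every polygon with $d+1$ sides. Since $\|v\|^2=\|v^+\|^2+\|v^-\|^2$, we also have
$$h(v)+h(-v)=2\|v\|-\sqrt2\big(\|v^+\|+\|v^-\|\big)\ge0 .$$

Define $f(0)=0$ and, for $v\neq0$,
$$f(v)=\frac{\|v^+\|\,h(v)-\|v^-\|\,h(-v)}{\|v^+\|+\|v^-\|}.$$
This is a test function. Its value is a convex combination of $h(v)$ and $-h(-v)\le h(v)$, so $f\le h$. Thus $f$ satisfies the first condition for a witness.

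For nonnegative $v$ we have $f(v)=(1+\lambda)\|v\|$. The polygon $e_1,\dots,e_k,-(e_1+\dots+e_k)$ has perimeter $k+\sqrt k$, and the values of $f$ on its sides sum to $(1+\lambda)(k-\sqrt k)$. Thus $f$ is a $(d,C)$-witness for large $k$. ∎

Moving each ideal point by at most $\delta$ changes $m$ by at most $\delta$ on the unit sphere. By Lemma 2, it changes $r$ and $r_d$ by at most $\delta$ as well. Both families of examples therefore persist under small perturbations.

## 4 Properties of Small Families of Median Hyperplanes

In this section we give two further interpretations of $r_d$. We then prove a selection lemma needed for the sharp upper bound.

Let $I_E$ be the orthogonal projection of $I$ onto a linear subspace $E$, regarded as an electorate in $E$. The following identity parallels one of Brandenberg and König (2013) for containment problems.

**Proposition 6.** *For $1\le d\le k$, we have $r_d(I)=\max\{r(I_E):\dim E=d\}$.*

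*Proof.* The median function of $I_E$ is the restriction of $m$ to $E$. By Lemma 2 applied in $E$, $r(I_E)$ is the maximum of $\sum m(v_i)$ over polygons in $E$ with $d+1$ sides and perimeter $1$. Every polygon with $d+1$ sides lies in some $d$-dimensional subspace. Applying Lemma 2 in $\mathbb R^k$ completes the proof. ∎

Next let $n$ be odd and $\delta\ge0$. Write $y\succ_\delta x$ if a majority strictly prefers $y$ to $x$ no matter how each ideal point is moved by a distance of at most $\delta$. Martin et al. (2021) introduced dominance of this kind and characterized the yolk through its undominated points. A *$\delta$-robust cycle of length $\ell$* is a sequence $x_0,\dots,x_\ell=x_0$ with $x_{i+1}\succ_\delta x_i$ for each $i$. Necessarily $\ell\ge3$.

**Proposition 7.** *For odd $n$, a $\delta$-robust cycle of length at most $d+1$ exists if and only if $\delta<r_d$.*

*Proof.* A voter at $\pi$ prefers $y$ to $x$ when $(y-x)\cdot\pi>\frac12(\|y\|^2-\|x\|^2)$. Hence $y\succ_\delta x$ is equivalent to
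$$m(y-x)>\tfrac12\big(\|y\|^2-\|x\|^2\big)+\delta\|y-x\|.\tag{5}$$
When (5) is summed around a cycle, the quadratic terms cancel. Lemma 2 then gives $\delta<r_d$.

Conversely, suppose $\delta<r_d$. Take a polygon satisfying (3) with $\rho=r_d$, delete its zero sides, and translate the electorate so that $c=0$. Set $x_0=0$ and $x_{i+1}=x_i+\theta v_i$. Then $m(x_{i+1}-x_i)\ge\theta r_d\|v_i\|$, while the quadratic terms in (5) are $O(\theta^2)$. So (5) holds at every step for small $\theta>0$. ∎

If $0$ lies in the convex hull of a set of unit vectors, then some average of $t$ of them has norm at most $1/\sqrt t$. This is a standard fact associated with Maurey (see Pisier, 1981). We need the short vector to be exactly orthogonal to a given subspace as well. The proof bounds the number of fractional coordinates, in the spirit of Beck and Fiala (1981).

**Lemma 8.** *Let $T$ be a set of unit vectors with $0\in\operatorname{conv}T$. Let $W$ be a subspace of dimension at most $L$, let $t$ be a positive integer, and let $\eta>0$. Then some convex combination $s$ of at most $t+(L+1)(1+1/\eta)$ elements of $T$ satisfies*
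$$s\perp W\qquad\text{and}\qquad\|s\|^2\le(1+\eta)/t .$$

*Proof.* Repeating vectors if necessary, write $0=\sum_{i=1}^Nx_i^0a_i$ with $a_i\in T$, $0\le x_i^0\le1$ and $\sum x_i^0=t$. The polytope
$$Q=\Big\{x\in[0,1]^N:\ \sum x_i=t,\ \ \sum x_ia_i\perp W\Big\}$$
contains $x^0$. Let $x$ minimize
$$\Phi(x)=\Big\|\sum x_ia_i\Big\|^2+(1+\eta)\sum x_i(1-x_i)$$
over $Q$, and put $s=\frac1t\sum x_ia_i$. Then $s\perp W$, and
$$t^2\|s\|^2\le\Phi(x)\le\Phi(x^0)\le(1+\eta)t .$$

It remains to bound the support of $x$. At most $t$ coordinates equal $1$. Let $F=\{i:0<x_i<1\}$. Let $V$ be the space of vectors $y$ supported on $F$ with $\sum y_i=0$ and $\sum y_ia_i\perp W$. Then $\dim V\ge|F|-L-1$.

For $y\in V$, the point $x+\theta y$ lies in $Q$ whenever $|\theta|$ is small. The coefficient of $\theta^2$ in $\Phi(x+\theta y)$ is therefore nonnegative:
$$\Big\|\sum y_ia_i\Big\|^2\ge(1+\eta)\|y\|^2 .$$
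The Gram matrix of $(a_i)_{i\in F}$ is positive semidefinite and has trace $|F|$. Summing the last inequality over an orthonormal basis of $V$ thus gives $|F|\ge(1+\eta)(|F|-L-1)$. Equivalently, $|F|\le(L+1)(1+1/\eta)$. ∎

## 5 Upper Bounds on the Ratio Between $r$ and $r_d$

The theorems in this section hold for both parities of $n$ and do not require general position. We begin by showing that Theorem 4 is tight.

**Theorem 9.** *Every electorate in $\mathbb R^3$ satisfies $r\le\frac53r_2$.*

*Proof.* By Lemma 2, $r=\sum m(v_i)$ for some polygon $v_0,v_1,v_2,v_3$ of perimeter $1$. Hlawka's inequality (see Hornich, 1942) states that vectors in Euclidean space satisfy
$$\|x+y\|+\|y+z\|+\|z+x\|\le\|x\|+\|y\|+\|z\|+\|x+y+z\| .$$
For $v_0,v_1,v_2$, the right side equals $1$. After relabeling, $w=v_0+v_1$ therefore has norm at most $\frac13$.

Both $v_0,v_1,-w$ and $v_2,v_3,w$ are polygons. By (1) and Lemma 2,
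$$r\le\sum_im(v_i)+m(w)+m(-w)\le r_2\,(1+2\|w\|)\le\tfrac53r_2 .\qquad\blacksquare$$

For the next two theorems we may assume that $r>0$ and that $\mathbf B(0,r)$ is a yolk. Let $T$ be the set given by Lemma 1 for the family of all median hyperplanes. By (1) and (2),
$$0\in\operatorname{conv}T,\qquad m(a)=r\ \text{ for }a\in T,\qquad m(v)\ge-r\|v\|\ \text{ for all }v.\tag{6}$$
The last inequality lets us close a nearly closed polygon with one extra side at small cost. The corresponding hyperplane need not be tangent to the yolk.

**Theorem 10.** *For every electorate in every dimension and every $d\ge2$,*
$$r\le\frac{\sqrt d+1}{\sqrt d-1}\,r_d .$$
*In particular, $r\le(3+2\sqrt2)\,r_2$.*

*Proof.* Since $0\in\operatorname{conv}T$, we can choose $a_1,\dots,a_d\in T$ in turn so that $a_i\cdot(a_1+\dots+a_{i-1})\le0$. Their sum $s$ satisfies $\|s\|^2\le d$. Applying Lemma 2 and (6) to the polygon $a_1,\dots,a_d,-s$ gives
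$$r\,(d-\sqrt d)\le\sum_im(a_i)+m(-s)\le r_d\,(d+\sqrt d).\qquad\blacksquare$$

This proof pays for the closing side twice: it adds $\|s\|$ to the perimeter, and $m$ may be as low as $-r\|s\|$ on it. To match Theorem 5, we close the polygon by a detour. The detour is about $\sqrt2$ times longer, but $m$ is nonnegative on almost all of it.

**Theorem 11.** *There is an absolute constant $K$ such that, for every electorate in every dimension and every $d\ge2$,*
$$r\le\Big(1+\sqrt{2/d}+Kd^{-3/4}\Big)\,r_d .$$

*Proof.* By Theorem 10, we may assume that $d$ is large. Put
$$M=\lfloor\sqrt d\rfloor,\qquad\eta=M^{-1/2},\qquad t=d-M-\lceil(2M+1)(1+1/\eta)\rceil,\qquad\sigma=\sqrt{(1+\eta)/t}.$$
Then $t=d-O(d^{3/4})$, so
$$\sigma=d^{-1/2}+O(d^{-3/4})\qquad\text{and}\qquad\eta\sigma=O(d^{-3/4}).$$

Apply Lemma 8 a total of $2M+1$ times with $L=2M$, each time taking $W$ to be the span of the vectors already found. This gives pairwise orthogonal vectors $s_0,\dots,s_{2M}$ of norm at most $\sigma$. Each is a convex combination of at most $d-M$ elements of $T$.

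By (1), every pair of indices can be ordered as $(i,j)$ so that $m(s_i-s_j)\ge0$. There are $M(2M+1)$ pairs, so some index comes second in at least $M$ of them. After relabeling,
$$m(s_i-s_0)\ge0\qquad\text{for }i=1,\dots,M .$$
Let $\bar s=\frac1M\sum_{i=1}^Ms_i$. Orthogonality gives $\|s_i-s_0\|\le\sqrt2\,\sigma$ and $\|\bar s\|\le\eta\sigma$.

Write $s_0=\sum_j\lambda_ja_j$ for the convex combination above. Form a polygon from the following three groups of sides.

| Sides | Number | Vector sum | Total length | Sum of $m$ |
|---|---|---|---|---|
| $\lambda_ja_j$ | $\le d-M$ | $s_0$ | $1$ | $r$ |
| $(s_i-s_0)/M$ for $1\le i\le M$ | $M$ | $\bar s-s_0$ | $\le\sqrt2\,\sigma$ | $\ge0$ |
| $-\bar s$ | $1$ | $-\bar s$ | $\le\eta\sigma$ | $\ge-r\eta\sigma$ |

There are at most $d+1$ sides, and they sum to zero. Lemma 2 gives
$$r\,(1-\eta\sigma)\le r_d\,(1+\sqrt2\,\sigma+\eta\sigma).$$
The estimates for $\sigma$ and $\eta\sigma$ complete the proof. ∎

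Let $N(\epsilon)$ be the least integer $N$ such that every electorate, in every dimension, has at most $N$ median hyperplanes forcing a radius of at least $r/(1+\epsilon)$.

**Theorem 12.** *As $\epsilon\to0$,*
$$1+\Big(1+\frac{\sqrt2}{\epsilon}\Big)^2\le N(\epsilon)\le\frac{2}{\epsilon^2}+O(\epsilon^{-3/2}).$$
*Hence $N(\epsilon)=(2+o(1))/\epsilon^2$. The same bounds hold if only electorates in general position and of a prescribed parity are considered.*

*Proof.* Suppose $d\geq2$ and $r\le(1+\epsilon)r_d$ for all the electorates considered. Theorem 5 gives $\sqrt2/(\sqrt d-1)\le\epsilon$, that is, $d\ge(1+\sqrt2/\epsilon)^2$. Since $r_d$ is nondecreasing in $d$, the lower bound follows.

For the upper bound, take $d=\lceil2\epsilon^{-2}(1+A\sqrt\epsilon)\rceil$ with a constant $A>2K$. Then
$$\sqrt{2/d}\le\epsilon-\tfrac A2\epsilon^{3/2}+O(\epsilon^2)\qquad\text{and}\qquad Kd^{-3/4}\le K\epsilon^{3/2}.$$
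Theorem 11 gives $r\le(1+\epsilon)r_d$ for small $\epsilon$. ∎

We now return to the LP yolk. The planar theorem of Hu and Bailey (2024) states that $r(J)\le2\,r_{\rm LP}(J)$ for every set $J\subset\mathbb R^2$ of odd cardinality.

**Corollary 13.** *Let $I\subset\mathbb R^k$ have odd cardinality, with $k\ge3$. Put $C=\frac53$ if $k=3$, and $C=3+2\sqrt2$ otherwise.*

1. *Let $\Lambda$ be the supremum of $r_{\rm LP}(I_E)$ over the planes $E$ onto which $I$ projects injectively. Then $\Lambda\le r(I)\le2C\Lambda$.*
2. *If there is a $\delta$-robust cycle of any length, then there is a $(\delta/C)$-robust cycle of length three.*

*Proof.* Theorems 9 and 10 give $r\le Cr_2$.

For part 1, the planes with injective projection are dense among all planes. The radius $r(I_E)$ is continuous in $E$, by the remark ending Section 3. By Proposition 6, the supremum of $r(I_E)$ over these planes is therefore $r_2$. Each of them satisfies $r_{\rm LP}(I_E)\le r(I_E)\le2r_{\rm LP}(I_E)$. Hence $\Lambda\le r_2\le2\Lambda$, which proves the claim.

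For part 2, Proposition 7 gives $\delta<r$. Then $\delta/C<r_2$, and Proposition 7 supplies the required cycle. ∎

## 6 Other Norms

Gudmundsson and Wong (2019) consider yolks that are $\ell_p$ balls. Let $q$ be the exponent conjugate to $p$. If $\|a\|_q=1$, the $\ell_p$ distance from $c$ to $\mathbf H(a,b)$ is $|b-a\cdot c|$. Thus (2), Lemmas 1–3 and the witness argument remain valid when normals and sides are measured in $\ell_q$. This lets us transfer known results on approximately additive functions to the yolk.

We use the following theorem, due to Kalton (1978) for $1<q<\infty$ and to Kalton and Roberts (1983) for $q=\infty$. There is a constant $K_q$, independent of $k$, with this property: if a test function satisfies
$$|f(u+v)-f(u)-f(v)|\le\Delta\,(\|u\|_q+\|v\|_q)\quad\text{for all }u,v,$$
then some $c$ satisfies $|f(v)-c\cdot v|\le K_q\Delta\|v\|_q$ for all $v$.

**Theorem 14.** *Measure all radii in $\ell_p$.*

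1. *If $1\le p<\infty$, every electorate in every dimension satisfies $r\le(2K_q+1)\,r_2$.*
2. *If $p=\infty$, $d\ge2$ and $0<C<\frac{\ln k}{2\ln d}$, then some electorate in $\mathbb R^k$ satisfies $r>Cr_d$.*

*Proof.* For part 1, let $f(v)=\frac12(m(v)-m(-v))$. By (1) and Lemma 2,
$$0\le m(v)-f(v)\le r_2\|v\|_q .$$
Since $f$ is odd and $f\le m$, Lemma 2 gives $|\sum f(v_i)|\le r_2\sum\|v_i\|_q$ for every polygon with three sides. The quoted theorem therefore applies with $\Delta=2r_2$. It yields $c$ with $m(v)-c\cdot v\le(2K_q+1)r_2\|v\|_q$ for all $v$, and the claim follows from (2).

For part 2 we use the test function of Ribe (1979),
$$f(v)=\sum_{j=1}^k\phi(v\cdot e_j)-\phi\Big(\sum_{j=1}^kv\cdot e_j\Big),\qquad\phi(t)=t\ln|t|,\quad\phi(0)=0 .$$
Suppose real numbers $t_0,\dots,t_d$ sum to zero and $\sum|t_i|=2S>0$. Then $\sum\phi(t_i)=S(H_--H_+)$, where $H_+$ and $H_-$ are the entropies of the normalized positive and negative terms. Both entropies lie in $[0,\ln d]$, so
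$$\Big|\sum\phi(t_i)\Big|\le\frac{\ln d}2\sum|t_i| .$$

Given a polygon with $d+1$ sides, apply this bound to each coordinate and to the coordinate sums. The result is $\sum f(v_i)\le\ln d\,\sum\|v_i\|_1$. On the other hand, the polygon $e_1,\dots,e_k,-(e_1+\dots+e_k)$ has $\ell_1$ perimeter $2k$, and the values of $f$ on its sides sum to $k\ln k$. Hence $f/\ln d$ is a $(d,C)$-witness. ∎

## 7 Conclusions and Future Directions

In every dimension, three median hyperplanes, or equivalently one planar projection, detect a constant fraction of the Euclidean yolk radius. In $\mathbb R^3$ the guaranteed fraction is exactly $3/5$. Over all dimensions, accuracy $1+\epsilon$ requires $(2+o(1))/\epsilon^2$ hyperplanes in the worst case.

We have not determined the best dimension-free factor for three hyperplanes. Theorems 5 and 10 place it between $3+\sqrt2$ and $3+2\sqrt2$. Our examples use many voters, so better constants may hold for small committees. Our results also concern only the radius, and the proofs choose the hyperplanes with knowledge of the yolk. It would be useful to know how efficiently a good planar projection can be found from the ideal points alone.

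## References

Bădoiu, M., Clarkson, K.L., 2008. Optimal core-sets for balls. *Computational Geometry* 40, 14–22.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

Black, D., 1948. On the rationale of group decision-making. *Journal of Political Economy* 56, 23–34.

Brandenberg, R., König, S., 2013. No dimension-independent core-sets for containment under homothetics. *Discrete & Computational Geometry* 49, 3–21.

Brudnyi, Y.A., Kalton, N.J., 2000. Polynomial approximation on convex subsets of $\mathbb R^n$. *Constructive Approximation* 16, 161–199.

Chan, T.M., Har-Peled, S., Jones, M., 2022. Optimal algorithms for geometric centers and depth. *SIAM Journal on Computing* 51. arXiv:1912.01639.

Enelow, J.M., Hinich, M.J., 1984. *The Spatial Theory of Voting: An Introduction*. Cambridge University Press.

Ferejohn, J.A., McKelvey, R.D., Packel, E.W., 1984. Limiting distributions for continuous state Markov voting models. *Social Choice and Welfare* 1, 45–67.

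Gudmundsson, J., Wong, S., 2019. Computing the yolk in spatial voting games without computing median lines. *Proceedings of AAAI* 33, 2012–2019.

Hornich, H., 1942. Eine Ungleichung für Vektorlängen. *Mathematische Zeitschrift* 48, 268–274.

Hu, R., Bailey, J.P., 2024. On the approximability of the yolk in the spatial model of voting. arXiv:2410.10788.

Kalton, N.J., 1978. The three space problem for locally bounded F-spaces. *Compositio Mathematica* 37, 243–276.

Kalton, N.J., Roberts, J.W., 1983. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS* 278, 803–816.

Martin, M., Nganmeni, Z., Tovey, C.A., 2021. Dominance in spatial voting with imprecise ideals. *Social Choice and Welfare* 57, 181–195.

McKelvey, R.D., 1986. Covering, dominance, and institution-free properties of social choice. *American Journal of Political Science* 30, 283–314.

McKelvey, R.D., Tovey, C.A., 2010. Approximation of the yolk by the LP yolk. *Mathematical Social Sciences* 59, 102–109.

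Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Plott, C.R., 1967. A notion of equilibrium and its possibility under majority rule. *American Economic Review* 57, 787–806.

Ribe, M., 1979. Examples for the nonlocally convex three space problem. *Proceedings of the AMS* 73, 351–355.

Rubin, B., 1999. Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique* 77, 105–128.

Stone, R.E., Tovey, C.A., 1992. Limiting median lines do not suffice to determine the yolk. *Social Choice and Welfare* 9, 33–35.

Tovey, C.A., 1992. A polynomial-time algorithm for computing the yolk in fixed dimension. *Mathematical Programming* 57, 259–277.

Vapnik, V.N., Chervonenkis, A.Ya., 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

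## A Additional Proofs

To prove Lemma 3, we perturb a wide Gaussian distribution so that its medians move to the prescribed positions, and then sample voters from it. The first step is a Gaussian version of a classical property of the hemispherical transform (see Rubin, 1999).

*Proof of Lemma 3.* By homogeneity it suffices to treat unit vectors $a$. Let $X$ be a standard Gaussian vector in $\mathbb R^k$, and let $\varphi$ be the standard normal density on $\mathbb R$. For an odd function $g$ with $\mathbb E|g(X)|<\infty$, define
$$(Sg)(a)=\mathbb E\big[g(X)\,\mathbf 1\{a\cdot X\ge0\}\big].$$

*Step 1: some bounded odd $g$ satisfies $|Sg-\varphi(0)f|\le\varphi(0)\epsilon/2$ on the sphere.*

Let $h_\ell$ be the Hermite polynomials, defined by $e^{st-s^2/2}=\sum_\ell h_\ell(t)s^\ell/\ell!$. For unit vectors $u$ and $a$, this generating function gives
$$\mathbb E\big[h_\ell(u\cdot X)\mid a\cdot X\big]=(u\cdot a)^\ell\,h_\ell(a\cdot X).$$
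It also gives $(h_{\ell-1}\varphi)'=-h_\ell\varphi$. So for odd $\ell$, the odd function $g(x)=h_\ell(u\cdot x)$ satisfies
$$(Sg)(a)=h_{\ell-1}(0)\,\varphi(0)\,(u\cdot a)^\ell ,$$
and $h_{\ell-1}(0)\ne0$ because $\ell-1$ is even.

The $\ell$-th powers of linear forms span the homogeneous polynomials of degree $\ell$. Hence every odd polynomial agrees on the sphere with $Sg$ for some odd polynomial $g$. By the Stone–Weierstrass theorem, odd polynomials approximate $\varphi(0)f$ uniformly on the sphere.

Finally, $\sup|Sg-S\tilde g|\le\mathbb E|g(X)-\tilde g(X)|$. Truncating the values of $g$ to a large symmetric interval therefore changes $Sg$ arbitrarily little. This completes Step 1.

*Step 2: a distribution with the required medians.*

For $R>\sup|g|$, let $Y$ have density $1+g/R$ with respect to the law of $X$. This is a probability density because $g$ is odd. Put $Z=RY$. Uniformly for unit $a$ and for $b$ in a fixed bounded interval,
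$$\begin{aligned}\Pr(a\cdot Z\ge b)&=\Pr(a\cdot X\ge b/R)+\tfrac1R\,\mathbb E\big[g(X)\mathbf 1\{a\cdot X\ge b/R\}\big]\\&=\frac12+\frac{(Sg)(a)-\varphi(0)\,b}{R}+O(R^{-2}).\end{aligned}$$
Fix a large $R$ and put $\kappa=\varphi(0)\epsilon/(4R)$. By Step 1, every unit vector $a$ satisfies
$$\Pr\big(a\cdot Z\ge f(a)-\epsilon\big)\ge\tfrac12+\kappa,\qquad\Pr\big(a\cdot Z\ge f(a)+\epsilon\big)\le\tfrac12-\kappa .$$

*Step 3: sampling.*

Draw independent copies of $Z$. They are almost surely in general position. By the theorem of Vapnik and Chervonenkis (1971), the empirical frequencies of halfspaces converge almost surely to their probabilities, uniformly over all halfspaces.

Thus, almost surely, the following holds for all large $n$ and every unit vector $a$. More than half of the first $n$ points satisfy $a\cdot\pi\ge f(a)-\epsilon$, and fewer than half satisfy $a\cdot\pi\ge f(a)+\epsilon$. The median function of these $n$ points therefore satisfies $|m(a)-f(a)|\le\epsilon$. ∎
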